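# On the Variance of Embedding Similarities under Reshuffled Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

In contrastive learning, a fixed partition of the data into mini-batches forces the similarities of negative pairs to vary, whereas averaging over all mini-batches makes them equal. We ask how many reshuffles are needed to remove this variance. For the SimCLR loss averaged over $k$ random partitions of $n$ instances into batches of fixed size $m$, we show that the smallest variance among optimal embeddings *rises before it falls*. For $k<m$, all batches become exact simplices simultaneously, and $n$ times the variance tends to $k/(m-k)$. This quantity diverges throughout $m\le k\ll n^2$, at a polynomial rate for fixed $k$. For $k$ of order $n^2$ and beyond, it decreases along an explicit curve determined by the semicircle law. Consequently, at temperature $t$, reshuffling needs about $t^2n^2$ epochs to match the best solution for one fixed partition.

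## 1. Introduction

Contrastive learning (CL) aligns two views of the same instance and separates views of different instances. With $n$ instances and enough dimensions, the full-batch optimum is a regular simplex, in which every negative pair has similarity $-1/(n-1)$ (Lu & Steinerberger, 2022).

Lee et al. (2025) identified the *variance* of negative-pair similarities as a feature that distinguishes mini-batch CL. For one fixed partition into batches of size $m$, they proved that every optimal embedding has variance at least

$$\frac{n-m}{(m-1)(n-1)^2}\sim\frac1{(m-1)n},$$

and they proposed an auxiliary loss to reduce it. At the other extreme, the variance is zero when all possible batches are used (Cho et al., 2023).

A training run usually draws a new partition in every epoch, so the batches it sees lie between these extremes. One might expect each new partition to lower the variance, and expect little to remain after $O(n\log n)$ epochs, when every pair has shared a batch. We show that both expectations fail for $\mathsf V_k$, the smallest variance among minimizers of the loss averaged over $k$ epochs.

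Our contributions are as follows.

- **Few epochs.** We find a sharp threshold at $k=m$ for making every batch an exact simplex. Below it, $n\mathsf V_k\to k/(m-k)$, which increases with $k$.
- **Intermediate epochs.** For $m\le k=o(n^2)$, we prove $n\mathsf V_k\to\infty$. Every optimal embedding then has effective dimension $o(n)$.
- **Many epochs.** For $k\gtrsim n^2$, we determine $\mathsf V_k$ with its leading constant. This gives the break-even number of epochs and quantifies the effect of the auxiliary loss.

## 2. Related Work

**Embedding Structures in Mini-Batch CL.** The closest results are the two endpoints above, due to Lee et al. (2025) and Cho et al. (2023). Cho et al. also show that incomplete collections of batches can miss the full-batch optimum. Koromilas et al. (2024) characterize the optimum of one batch for several losses, and Kini et al. (2023) study when a collection of batches determines the optimum of supervised CL. To our knowledge, the variance under reshuffling has not been determined before.

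**Semidefinite Programs on Random Graphs.** Our problem is a convex program over correlation matrices. Montanari & Sen (2016), Deshpande et al. (2019) and Mohanty et al. (2019) compute the values of related programs with linear objectives. We borrow their idea of building solutions from waves near the spectral edge, and the location $k=m$ is visible in their spectral formulas. A limiting value does not, however, give an *exact* solution on the boundary of the feasible set, or the variance of the minimizers.

**Spectra of Random Partitions.** Our incidence matrix is the parity-check matrix of Gallager (1962). We control its spectrum by the polynomial method of Chen et al. (2024). For related models, see Brito et al. (2022), Barbieri & Jezernik (2026), and arXiv:2612.17118. Lemmas A.1 and A.2 are applications of that method, and we claim no novelty for them.

## 3. Problem Setup

Instance $i\in[n]$ has two unit embeddings $u_i,v_i\in\mathbb R^d$, which are optimized freely. We assume $d\ge n$. For a batch $B$ of size $m$, the SimCLR loss (Chen et al., 2020) is the average of

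$$\frac1m\sum_{i\in B}\log\Big(1+\sum_{j\in B\setminus\{i\}}\big(e^{(v_j-v_i)^\top u_i/t}+e^{(u_j-v_i)^\top u_i/t}\big)\Big)$$

and the same expression with $u$ and $v$ exchanged.

**Definition 3.1 (Reshuffled Loss).** Draw $k$ independent uniform partitions of $[n]$ into $b=n/m$ batches of size $m$, called *epochs*. The loss $\mathcal L_k$ is the average SimCLR loss of these $kb$ batches.

Throughout, $m\ge4$ and $t>0$ are fixed, and $n\to\infty$ along multiples of $m$. The number $k$ may depend on $n$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

For $i\ne j$, let $A_{ij}$ count the batches containing both $i$ and $j$, and set $A_{ii}=0$. Each row of $A$ sums to $D=k(m-1)$, and its spectrum lies in $[-k,D]$. We write $J=\mathbf 1\mathbf 1^\top$, $\|X\|$ for the operator norm, and $X_B$ for a principal submatrix. The positive and negative parts of a symmetric matrix satisfy $X=X_+-X_-$.

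## 4. Similarities of Negative Pairs

When some pairs never share a batch, minimizers can have different variances. As in the lower bound of Lee et al., we consider the most favorable one.

**Definition 4.1 (Variance Floor).** $\mathsf V_k$ is the minimum, over all minimizers of $\mathcal L_k$, of the variance of $u_i^\top v_j$ for a uniform pair $i\ne j$.

Let $\mathcal E$ be the set of $n\times n$ positive semidefinite matrices with unit diagonal. Let $\operatorname{Var}(G)$ be the variance of the off-diagonal entries of $G$.

**Lemma 4.2.** *The minimizers of $\mathcal L_k$ are the embeddings with $u_i=v_i$ for all $i$ whose Gram matrix minimizes, over $\mathcal E$,*

$$F(G)=\frac1{kb}\sum_B\ell(G_B),\qquad \ell(X)=\frac1m\sum_{i=1}^m\log\Big(1+2\sum_{j\ne i}e^{(X_{ij}-1)/t}\Big).$$

The next inequality gives the cost, in variance, of separating the pairs that share batches.

**Lemma 4.3.** *For $G\in\mathcal E$ and $0\le\theta\le-\langle A,G\rangle/n$,*

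$$\Big(\frac{\langle A,G\rangle}n+\theta\Big)^2\le\frac{\|(A+\theta I)_-\|_F^2}n\Big(\frac{n^2}{(n-1)^2}+(n-1)\operatorname{Var}(G)\Big).$$

Strong separation concentrates the embeddings on the lowest eigenvectors of $A$. If there are few of these, the variance must be large.

## 5. Behavior of Optimal Embeddings

We now follow $\mathsf V_k$ as $k$ grows. All proofs are in Appendix A.

### 5.1 Few Epochs

A single batch is optimal when it is a regular simplex, with Gram matrix $S=\frac m{m-1}(I-J/m)$. Overlapping batches compete for this configuration.

**Theorem 5.1 (Simultaneous Simplices).** *Fix $k$.*

*(i) If $k<m$, then w.h.p. every minimizer of $\mathcal L_k$ makes every batch a regular simplex, and*

$$n\mathsf V_k\to\frac k{m-k}.$$

*(ii) If $k>m$, then w.h.p. no embedding makes every batch a regular simplex.*

The case $k=1$ recovers the asymptotic bound of Lee et al. Each simplex sums to zero, so each epoch removes about $n/m$ dimensions. The main work is to show that an exact solution exists and fills the remaining dimensions evenly, even though the batches form short cycles.

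### 5.2 Intermediate Epochs

At $k=m$, there are as many batches as instances.

**Theorem 5.2 (Variance Blow-Up).** *If $k\ge m$ and $k=o(n^2)$, then $n\mathsf V_k\to\infty$. If $k\ge m$ is fixed, then $n\mathsf V_k\ge n^{1/50}$ w.h.p.*

Since $\|G\|_F^2\ge n(n-1)\operatorname{Var}(G)$, the effective dimension $(\operatorname{tr}G)^2/\|G\|_F^2$ of every minimizer is $o(n)$. The pole at $k=m$ resembles the interpolation peak in double descent (Belkin et al., 2019). Here, however, the divergence persists long after every pair has shared a batch.

### 5.3 Many Epochs

Let $\xi$ have the semicircle density $\sqrt{4-x^2}/(2\pi)$. For $\sigma>0$, define $a=a(\sigma)$ and $\Phi(\sigma)$ by

$$\mathbb E(a+\sigma\xi)_+=1,\qquad \Phi(\sigma)=\mathbb E(a+\sigma\xi)_+^2-1.$$

The function $\Phi$ is continuous and strictly increasing, and

$$\Phi(\sigma)=\sigma^2\quad(\sigma\le\tfrac12),\qquad \Phi(\sigma)\sim\tfrac47\big(\tfrac{15\pi}4\big)^{2/5}\sigma^{3/5}\quad(\sigma\to\infty).\tag{1}$$

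**Theorem 5.3 (Recovery of the Simplex).** *Suppose $\liminf k/n^2>0$, and put*

$$p=\frac2{e^{1/t}+2(m-1)},\qquad \sigma_n=\frac t{1-p}\cdot\frac n{\sqrt{k(m-1)}}.$$

*Then the optimal Gram matrix is unique w.h.p., and $n\mathsf V_k/\Phi(\sigma_n)\to1$. If $\sigma_n\to\sigma>0$, its empirical spectral distribution converges to the law of $(a+\sigma\xi)_+$.*

The scale $n^2$ has a simple explanation. The counts $A_{ij}$ have relative fluctuations of order $\sqrt{n/k}$, and the minimizer fits them. They are negligible in operator norm only when they are much smaller than $n^{-1/2}$.

**Corollary 5.4 (Break-Even Point).** *Let $m\ge5$, $k\ge2$ and $c_*=t^2/(1-p)^2$. If $\limsup k/n^2<c_*$, then $\mathsf V_k>\mathsf V_1$ w.h.p. If $\liminf k/n^2>c_*$, then $\mathsf V_k<\mathsf V_1$ w.h.p.*

Since $p<1/(m-1)$, the break-even point is close to $t^2n^2$ for all large batch sizes.

**Effect of the Auxiliary Loss.** Lee et al. add the following term to each batch loss:

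$$\frac\lambda{m(m-1)}\sum_{i\ne j\in B}\Big(u_i^\top v_j+\frac1{n-1}\Big)^2.$$

**Proposition 5.5.** *Add this term with fixed $\lambda\ge0$, and constrain $u_i=v_i$. Then Theorem 5.3 holds with $1-p$ replaced by*

$$1-p+\frac{2\lambda t^2}{(m-1)p}.$$

*If $k\to\infty$ and $k=o(n^2)$, then still $n\mathsf V_k\to\infty$.*

A fixed penalty therefore reduces the required number of epochs by an explicit constant factor, without changing its order.

## 6. Conclusion

The variance floor is not monotone in the number of reshuffles. It grows until there are as many batches as instances, and returns to order $1/n$ only after order $n^2$ epochs.

These results concern global minimizers with $d\ge n$ and fixed $m$. They do not describe stochastic gradient iterates or low-dimensional encoders. We also have not determined the height of the peak, and the exponent $1/50$ is not optimized. Extrapolating (1) suggests $\mathsf V_k\asymp n^{-2/5}k^{-3/10}$ for $m<k\le n^2$, which we leave as a conjecture.

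## A. Proofs

Constants $c,C>0$ may depend on the fixed parameters. We write $G^\star$ for any minimizer of $F$.

For $H\succeq0$, let $\Lambda$ be diagonal with $\Lambda_{ii}=\max(H_{ii},1)^{-1/2}$, and define

$$\mathcal N(H)=\Lambda H\Lambda+\operatorname{diag}\big((1-H_{ii})_+\big)\in\mathcal E.$$

Note that $|\Lambda_{ii}-1|\le|H_{ii}-1|$.

### A.1 Proofs for Section 4

*Proof of Lemma 4.2.* Put $x_i=(u_i+v_i)/2$ and $y_i=(u_i-v_i)/2$. Set $G_{ij}=x_i^\top x_j$ for $i\ne j$ and $G_{ii}=1$. Then $G\in\mathcal E$, because $\|x_i\|\le1$.

Average the two terms of instance $i$ using convexity of log-sum-exp. The cross-view and within-view similarities become $G_{ij}-y_i^\top y_j$ and $G_{ij}+y_i^\top y_j$. Since $e^{-s}+e^s\ge2$ and $u_i^\top v_i\le1$, we get $\mathcal L_k\ge F(G)$, strictly unless all $u_i=v_i$. Conversely, every $G\in\mathcal E$ is realized by aligned embeddings in $\mathbb R^d$ with loss $F(G)$. ∎

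As a function of its $\binom m2$ entries in $[-1,1]$, $\ell$ is smooth, strongly convex and invariant under relabeling. Let $\ell_0(s)$ be its value when all entries equal $s$, so that $\ell_0'\ge c$. Jensen's inequality gives

$$F(G)\ge\ell_0\big(\langle A,G\rangle/(nD)\big).\tag{2}$$

The mean similarity in a batch is at least $-1/(m-1)$. Hence $S$ is the unique minimizer of $\ell$ among correlation matrices.

*Proof of Lemma 4.3.* Let $\bar s\in[-\frac1{n-1},1]$ be the mean off-diagonal entry of $G$. The matrix $(A+\theta I)_-$ annihilates $\mathbf 1$, so

$$-\langle A+\theta I,G\rangle\le\langle(A+\theta I)_-,\,G-\bar sJ\rangle.$$

Apply Cauchy–Schwarz and $\|G-\bar sJ\|_F^2=n(1-\bar s)^2+n(n-1)\operatorname{Var}(G)$. ∎

### A.2 Spectrum for a Fixed Number of Epochs

Fix $k\ge2$. The *incidence graph* joins each instance to its $k$ batches. Its $n\times kb$ biadjacency matrix $N$ satisfies $NN^\top=A+kI$.

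Put $\omega=(k-1)(m-1)$ and $x_\pm=m-2\pm2\sqrt\omega$. On the infinite $(k,m)$-biregular tree, the spectral measure of $A$ at an instance is (Godsil & Mohar, 1988)

$$\nu=\Big(1-\frac km\Big)_+\delta_{-k}+\frac{k\sqrt{(x-x_-)(x_+-x)}}{2\pi(x+k)(D-x)}\,1_{[x_-,x_+]}\,dx.\tag{3}$$

Here $x_-+k=(\sqrt{m-1}-\sqrt{k-1})^2$. By symmetry, on the tree $f(A)$ has diagonal entries $\nu(f)$ and entries $\nu(xf)/D$ between instances that share a batch. We measure the deviation from these values by

$$\Xi(f)=\frac1n\sum_i\big(f(A)_{ii}-\nu(f)\big)^2+\frac1n\sum_{i,j}A_{ij}\Big(f(A)_{ij}-\frac{\nu(xf)}D\Big)^2.$$

Then $\sqrt\Xi$ is a seminorm, bounded by $C\sup_{[-k,D]}|f|$.

**Lemma A.1.** *There is a linear functional $\nu_1$ on polynomials with the following property. If $f$ has degree at most $q\ge1$, $|f|\le1$ on $[-k,D]$, and $n\ge Cq^2$, then*

$$|\mathbb E\operatorname{tr}f(A)-n\nu(f)|\le Cq^4,\qquad \mathbb E\,\Xi(f)\le Cq^4/n,$$

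$$|\mathbb E\operatorname{tr}f(A)-n\nu(f)-\nu_1(f)|\le Cq^8/n.$$

*Proof.* Expand $n^{-1}\operatorname{tr}f(A)$ or $\Xi(f)$ into walks, and group the terms by the subgraph they traverse. This subgraph is connected and has $O(q)$ edges. Suppose it has $v$ instances, and has $c_s$ batches and $v_s$ edges in epoch $s$. In falling factorials, its expected number of embeddings is

$$(n)_v\prod_{s=1}^k\frac{(b)_{c_s}}{(n)_{v_s}}\prod_B(m)_{\deg B}.\tag{4}$$

This is of order $n^{\#\text{vertices}-\#\text{edges}}$, with exponent at most one. Either expectation therefore equals $\psi(1/n)$ for $n\ge Cq$, where

$$\psi=\frac RQ,\qquad Q(x)=\prod_{j\le2q+2}(1-jx)^k,$$

and $R$ is a polynomial of degree $O(q)$. Moreover, $|\psi(1/n)|\le C$.

Let $\eta=1/(C_1q^2)$ with $C_1$ large. On $[0,\eta]$ we have $\frac12\le Q\le1$. Every point of this interval is within $m\eta^2$ of a point $1/n\le\eta$ with $m\mid n$. Markov's polynomial inequality states that $\sup|R'|\le2(\deg R)^2\eta^{-1}\sup|R|$ on the interval. It gives $\sup|R|\le C+\frac12\sup|R|$, so $R$ is bounded.

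Applying the same inequality to $R$, $Q$ and their derivatives yields $|\psi'|\le Cq^4$ and $|\psi''|\le Cq^8$.

By (4), the expected number of cycles of each fixed length is bounded, so the graph converges locally to the tree. Thus $\psi(0)$ is $\nu(f)$ for the trace and $0$ for $\Xi$. Taylor's theorem finishes the proof, with $\nu_1(f)=\psi'(0)$ for the trace. ∎

**Lemma A.2.** *Let $k\ne m$. Put $r_0=n-kb+k-1$ if $k<m$, and $r_0=0$ otherwise. For some constant $\gamma\in(0,1)$, w.h.p. $A+kI$ has nullity $r_0$ and no eigenvalue in $(0,\gamma)$.*

*Proof.* Let $C_r(x)=z_1^r+z_2^r$, where $z_1,z_2$ solve $z^2-(x-m+2)z+\omega=0$. This is $2\omega^{r/2}$ times the $r$-th Chebyshev polynomial of $[x_-,x_+]$.

Let $w_r$ count the cyclically non-backtracking closed walks of length $2r$ rooted at instances. The Ihara–Bass formula (Bass, 1992) reads

$$e^{-\sum_rw_rz^r/r}=(1-z)^{kn-n-kb}\,(1+(m-1)z)^{kb-n}\det\big(I-z(A-(m-2)I)+\omega z^2I\big).$$

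Hence $\operatorname{tr}C_r(A)-w_r$ is a constant multiple of $n$, and $\nu_1(C_r)=\lim\mathbb Ew_r$ for $r\ge1$.

These walks traverse subgraphs of minimum degree at least two. By (4), only repeated traversals of a single cycle contribute to the limit. A cycle with $j$ batches admits $(k-1)^j+(k-1)(-1)^j$ labelings by epochs, and each contributes $(m-1)^j$. Summing over $j\mid r$ gives

$$\nu_1(C_r)=\omega^r+(k-1)(1-m)^r+O(r\omega^{r/2}).$$

We have $C_r(D)=\omega^r+1$ and $C_r(-k)=(1-m)^r+(1-k)^r$. Since $\min(k,m)-1\le\sqrt\omega$, the functional

$$\tilde\nu=\nu_1-\delta_D-1_{k<m}(k-1)\delta_{-k}$$

satisfies $|\tilde\nu(C_r)|\le C(r+1)\omega^{r/2}$. Chebyshev expansion then gives $|\tilde\nu(f)|\le Cq^2\sup_{[x_-,x_+]}|f|$ whenever $\deg f\le q$.

Now take

$$f_q(x)=\Big(1-\frac{x+k}{km}\Big)^q.\tag{5}$$

Since $x_->-k$, we can choose $q=O(\log n)$ with $f_q\le n^{-2}$ on $[x_-,D]$. Lemma A.1 gives $\mathbb E\operatorname{tr}f_q(A)=r_0+O(q^8/n)$.

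The nullity of $NN^\top$ is always at least $r_0$, because the columns of each epoch sum to $\mathbf 1$. Also, $f_q\ge0$ on the spectrum. For small $\gamma$, any further eigenvalue of $A+kI$ in $[0,\gamma)$ adds at least $n^{-1/2}$ to the trace. Markov's inequality excludes this w.h.p. ∎

### A.3 Proof of Theorem 5.1

If every batch is a simplex, then $\langle NN^\top,G\rangle=0$. For $k>m$, Lemma A.2 makes this impossible, which proves (ii).

Let $k<m$ and $\kappa=m/(m-k)$. Let $P$ be the projection onto $K=\ker N^\top$, the space of vectors that sum to zero on every batch. It suffices to prove the following.

**Claim.** *For each $\epsilon_0>0$, w.h.p. there is $G\in\mathcal E$ with $G_B=S$ for all batches and $\|G-\kappa P\|_F\le\epsilon_0\sqrt n$.*

Indeed, the minimizers are then exactly the matrices in $\mathcal E$ with all $G_B=S$, and they satisfy $\langle A,G\rangle=-kn$. We have $\operatorname{tr}P=n/\kappa+k-1$. Lemma 4.3 with $\theta=k-\gamma$ gives $n\mathsf V_k\ge\kappa-1-o(1)$. The Claim gives the matching upper bound, since $n(n-1)\operatorname{Var}(G)\le\|G\|_F^2-n$.

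For $k=1$, Lemma A.2 is immediate and $G=\kappa P$ works. Assume $k\ge2$.

**Step 1: Absorb the short cycles.** Fix a large integer $L$. All constants below are independent of $L$.

A *core* is the set of instances in the batches of a cycle with at most $L$ batches. By (4), w.h.p. the cores contain $o(n)$ instances, and no connected subgraph on at most $10L$ vertices has more edges than vertices. We work on this event and that of Lemma A.2.

The *cells* are the cores and the batches not on their cycles. Two cells are adjacent if they share an instance. A *model* is a connected infinite $(k,m)$-biregular graph with at most one cycle, whose cycle defines its core. In a model, cells and instances form a tree.

The neighborhood of radius $\lfloor L/4\rfloor$ of any cell contains at most one core and no other cycle. It is therefore isomorphic to a neighborhood in a model.

**Step 2: Choose targets.** For a cell $\alpha$, let $K_\alpha\subset\mathbb R^\alpha$ consist of the vectors that sum to zero on its batches, and let $\Pi_\alpha$ be the projection onto $K_\alpha$. We construct $S_\alpha$, equal to $S$ on each batch of $\alpha$, with

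$$c\,\Pi_\alpha\preceq S_\alpha\preceq C\,\Pi_\alpha.\tag{6}$$

For a single batch, take $S$.

For a core, assign centered random values $y_r$ to the instances on the cycle. Give them variance $1$, covariance $-1/(m-1)$ between neighbors, and covariance $0$ otherwise. Since $m\ge4$, this covariance matrix has spectrum in $[1/3,5/3]$.

Give the other $m-2$ instances of batch $r$ the values $\zeta_r-\frac{y_r+y_{r+1}}{m-2}\mathbf 1$. Here the $\zeta_r$ are centered, independent of each other and of $y$, with covariance $\frac m{m-1}(I-\frac J{m-2})$. Let $S_\alpha$ be the resulting covariance matrix. Direct calculation gives $S$ on each batch. The map from $y$ and the zero-sum vectors $\zeta_r$ onto $K_\alpha$ is uniformly bounded with uniformly bounded inverse, so (6) holds.

**Step 3: Solve the problem in a model.** Define $K\subset\ell^2$ and $P$ as above. We need three facts.

*(a) Spectral gap.* Orient the edges toward and around the cycle, or toward a fixed end of the tree, so that every vertex has one outgoing edge. Write $N=N_1+N_2$, where $N_1$ contains the edges leaving instances. Then $\|N_1y\|^2=(m-1)\|y\|^2$ and $\|N_2y\|^2\le(k-1)\|y\|^2$. After decreasing $\gamma$, the spectrum of $NN^\top$ avoids $(0,\gamma)$ in every model.

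*(b) Nondegeneracy.* Extend $z\in K_\alpha$ outward along the tree of cells. On entering a cell $\beta$ through instance $i$, set $x_\beta=x_iS_\beta e_i$. From one generation of new instances to the next, the squared norm shrinks by a factor of at most $(k-1)/(m-1)$, apart from one bounded factor at the core. Thus $x\in K$ and $\|x\|\le C\|z\|$.

Since $\|z\|^2=\langle x,Pz\rangle$, we get $P_\alpha\succeq c\,\Pi_\alpha$. By (6), also $P_{ii}\ge c$.

*(c) Markov property.* Deleting an instance $i$ splits the tree of cells into branches. The space $\{x\in K:x_i=0\}$ splits orthogonally over these branches. Its projection

$$P^{(i)}=P-Pe_ie_i^\top P/P_{ii}$$

is therefore block diagonal, and each block depends only on its branch. In particular, $P_{jl}=P_{ji}P_{il}/P_{ii}$ unless $j$ and $l$ lie in the same branch.

Call $Z=(Z_\alpha)$ *local data* if each $Z_\alpha$ is symmetric with range in $K_\alpha$, and all cells containing $i$ have the same diagonal entry $z_i$. Put $\|Z\|=\sup_\alpha\|Z_\alpha\|$, and let $d_i\le k$ be the number of cells containing $i$. With $^\dagger$ denoting the pseudoinverse, define

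$$M(Z)=\sum_\beta P_\beta^\dagger Z_\beta P_\beta^\dagger-\sum_i\frac{(d_i-1)z_i}{P_{ii}^2}e_ie_i^\top,$$

$$M_0=\kappa I+\sum_{\text{cores }\beta}P_\beta^\dagger(S_\beta-\kappa P_\beta)P_\beta^\dagger.$$

The first formula is modeled on inclusion–exclusion over junction trees (Lauritzen, 1996). Since $d_i\le k$, (b) gives $\|M(Z)\|\le C\|Z\|$ and $\|M_0\|\le C$. We show that for every cell $\alpha$,

$$(PM(Z)P)_\alpha=Z_\alpha,\qquad (PM_0P)_\alpha=S_\alpha.\tag{7}$$

For the first identity, the term $\beta=\alpha$ gives $Z_\alpha$. Any other cell is entered from $\alpha$ through some instance $i$. By (c), it contributes $z_iP_{\alpha i}P_{i\alpha}/P_{ii}^2$. Each $i$ is the entrance to exactly $d_i-1$ cells, so these terms cancel the second sum. The sums converge absolutely because the rows of $P$ are square summable.

For the second identity, first consider the tree. There $P_{ii}=1/\kappa$ by (3), so symmetry and zero batch sums give $\kappa P_B=S$.

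In a model with a core, put $G_0=PM_0P$. The identity on the core is immediate. Let $B$ be another cell, entered from the core through $i$. By symmetry, $P_{Bi}/P_{ii}$ equals $w=Se_i$. By (c),

$$(G_0)_B=\kappa P^{(i)}_B+(G_0)_{ii}\,ww^\top.$$

The branch containing $B\setminus\{i\}$ is the same as in the tree, so $\kappa P_B^{(i)}=S-ww^\top$. Induction outward from the core gives $(G_0)_B=S$.

**Step 4: Transfer to the finite graph.** Take $q=\lfloor L/10\rfloor$ and $\epsilon=(1-\gamma/(km))^q$. The polynomial (5) satisfies $\|P-f_q(A)\|\le\epsilon$, both in the finite graph and in every model. Its entries depend only on walks through at most $q$ batches.

Each $P_\beta$ in the finite graph is therefore within $2\epsilon$ of its model value, and both have range in $K_\beta$. For large $L$, (b) persists and the pseudoinverses differ by at most $C\epsilon$. Define $M(Z)$, $M_0$ and $G_0=PM_0P$ by the same formulas. They obey the same norm bounds.

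To evaluate a block in (7), replace the two outer factors $P$ by $f_q(A)$. Then only cells within distance $q+1$ of $\alpha$ matter, and these can be compared with the model. Local data on them extend to the whole model by setting $Z_\beta=z_iS_\beta$ upon entrance through $i$. This increases the norm by at most a constant factor. Hence, for all $\alpha$,

$$\|(PM(Z)P)_\alpha-Z_\alpha\|\le C\epsilon\|Z\|,\qquad \|(G_0)_\alpha-S_\alpha\|\le C\epsilon.$$

The linear map $Z\mapsto((PM(Z)P)_\alpha)_\alpha$ sends local data to local data, and it is invertible by a Neumann series. We can thus choose $Z$ with $\|Z\|\le C\epsilon$ such that

$$G=G_0+PM(Z)P$$

satisfies $G_\alpha=S_\alpha$ *exactly* for every cell.

**Step 5: Check positivity.** Put $R=\sum_{\text{cores }\beta}(P_\beta^\dagger)^{1/2}$. The matrix $f_q(A)$ has no entries between distinct cores, so $RPR$ is within $C\epsilon$ of $\sum_{\text{cores }\beta}\Pi_\beta$. Therefore $\|PR^2P\|=\|RPR\|\le1+C\epsilon$.

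By (6), $S_\beta\succeq cP_\beta$ for some $c\in(0,1]$. It follows that

$$G\succeq\kappa P-(\kappa-c)PR^2P-C\epsilon P\succeq(c-C\epsilon)P.$$

Thus $G\in\mathcal E$ for large $L$. Finally, $G_0-\kappa P$ has bounded norm and rank $o(n)$, so $\|G-\kappa P\|_F\le(C\epsilon+o(1))\sqrt n$. This proves the Claim. ∎

### A.4 Spectrum for a Growing Number of Epochs

Put

$$\mu=\frac D{n-1},\qquad W=\frac{A-\mu(J-I)}{\sqrt D}.$$

The matrix $W$ lies in the space $\mathcal S$ of symmetric matrices with zero diagonal and zero row sums.

**Lemma A.3.** *Let $k\to\infty$ at any rate. Then $n^{-1}\operatorname{tr}f(W)\to\mathbb Ef(\xi)$ for every continuous $f$ of polynomial growth. If $f\ge0$ is also bounded and $\mathbb Ef(\xi)=1$, there is $\hat G\in\mathcal E$ with $\|\hat G\|=O(1)$ and*

$$\|\hat G-f(W)\|_F^2+\mathbf 1^\top\hat G\mathbf 1+\sum_{i\ne j}\hat G_{ij}^4=o(n).$$

*Proof.* For a fixed polynomial $\varphi$, we first show that $\mathbb E\Psi(W)\to0$, where

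$$\Psi(W)=\frac1n\sum_i\big(\varphi(W)_{ii}-\mathbb E\varphi(\xi)\big)^2+\frac1n\sum_{i\ne j}\varphi(W)_{ij}^4.$$

Write $W=D^{-1/2}\sum_sX_s$, with one centered summand per epoch and $\|X_s\|\le m$. The function $\Psi$ is a fixed linear combination of multilinear forms evaluated at $W$. Each form is bounded by the product of the operator norms of its arguments.

Expand each form over epochs. Terms in which an epoch appears once have mean zero. The remaining terms in which an epoch appears at least three times total $O(k^{-1/2})$. Only pairings survive. By Wick's formula, $\mathbb E\Psi(W)=\mathbb E\Psi(Z)+o(1)$, where $Z$ is centered Gaussian with the covariance of $W$.

The space $\mathcal S$ is the irreducible representation $(n-2,2)$ of the symmetric group, of dimension $n(n-3)/2$. The covariance is permutation invariant, so it is scalar on $\mathcal S$. Since $\mathbb E\|W\|_F^2=n(n-m)/(n-1)$, the scalar is $\frac2n(1+O(1/n))$.

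Thus $Z$ is a $1+O(1/n)$ multiple of the projection onto $\mathcal S$ of a matrix $Z'$ from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$. The codimension of $\mathcal S$ is $2n$, so $\|Z-Z'\|_F$ has bounded moments. Also,

$$|\Psi(Z)-\Psi(Z')|\le C(1+\|Z\|+\|Z'\|)^C\,n^{-1/2}\|Z-Z'\|_F.$$

The eigenvectors of $Z'$ are Haar distributed, so the entries of $\varphi(Z')-n^{-1}\operatorname{tr}\varphi(Z')\,I$ have $L^4$ norm $O(n^{-1/2})$. With Wigner's theorem, this gives $\mathbb E\Psi(Z')\to0$, and hence $\mathbb E\Psi(W)\to0$.

In particular, all spectral moments converge, which proves the first assertion. Approximating $f$ by polynomials in $L^2(\xi)$ now gives $\sum_i(f(W)_{ii}-1)^2=o(n)$.

Let $H=f(W)-f(0)J/n$. Then $H\succeq0$, $H\mathbf 1=0$ and $\|H\|=O(1)$. The matrix $\hat G=\mathcal N(H)$ has the required operator and Frobenius bounds, and

$$\mathbf 1^\top\hat G\mathbf 1\le\|H\|\,\|\Lambda\mathbf 1-\mathbf 1\|^2+\sum_i|H_{ii}-1|=o(n).$$

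For the fourth powers, use $s^2\le2|s-s'|+s'^2$, valid for $|s|\le1$, with $s=\hat G_{ij}$ and $s'=\varphi(W)_{ij}$. Square, sum, and let $\varphi$ approach $f$. ∎

### A.5 Proof of Theorem 5.2

By passing to subsequences, it suffices to treat fixed $k$ and $k\to\infty$.

**Fixed $k\ge m$.** At a small distance $y$ above $x_-$, the density (3) lies between $c\sqrt y$ and $C/\sqrt y$. Put $\delta=n^{-1/21}$, and let $f$ be the multiple of $(x_-+\delta-x)_+$ with $\nu(f)=1$. Its supremum and Lipschitz constant on $[-k,D]$ are $O(\delta^{-5/2})$.

By Jackson's theorem, an $M$-Lipschitz function on this interval is uniformly within $CM/q$ of a polynomial of degree $q$. With $q=\lfloor n^{1/6}\rfloor$, Lemma A.1 gives

$$\mathbb E\,\Xi(f)\le C\delta^{-5}(q^4/n+q^{-2})\le C\delta^2.$$

Put $H=f(A)$ and $\rho=\nu(xf)/D\le(x_-+\delta)/D$. For $i\ne j$,

$$|\mathcal N(H)_{ij}-\rho|\le|H_{ij}-\rho|+|H_{ii}-1|+|H_{jj}-1|.$$

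Hence $F(\mathcal N(H))\le\ell_0(\rho)+C\sqrt{\Xi(f)}$. By (2), w.h.p. every minimizer satisfies

$$\langle A,G^\star\rangle/n\le x_-+\delta\log n.$$

Let $\eta=n^{-1/22}$ and $\theta=-x_--\eta$. The same polynomial approximation gives

$$\mathbb E\,n^{-1}\|(A+\theta I)_-\|_F^2\le C\eta^{5/2}+Cn^{-1/6}\le C\eta^{5/2}.$$

Since $\delta\log n=o(\eta)$, Lemma 4.3 yields $2+n\mathsf V_k\ge c\,\eta^{-1/2}/\log n$ w.h.p. As $\eta^{-1/2}=n^{1/44}$, the stated bound follows.

**Growing $k=o(n^2)$.** Each $A_{ij}$ is binomial with mean $\mu$, so $\mathbb P(A_{ij}\ge r)\le(e\mu/r)^r$. Take $r=\epsilon\sqrt D$ for fixed $\epsilon>0$. The bound is at most $(C/\sqrt n)^{\epsilon\sqrt D}$ when $D\le n$, and eventually at most $2^{-\epsilon\sqrt n}$ when $D>n$. A union bound gives $\max A_{ij}=o(\sqrt D)$.

Let $G^\circ=\frac n{n-1}(I-J/n)$ be the full-batch optimum, and let $g\ge c$ be the common partial derivative of $\ell$ at $G^\circ_B$. Convexity and smoothness give

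$$0\le kb\big(F(G)-F(G^\circ)\big)-\frac g2\langle A,G-G^\circ\rangle\le C\sum_{i,j}A_{ij}(G-G^\circ)_{ij}^2.$$

Apply the lower bound to $G^\star$ and the upper bound to $\hat G$ from Lemma A.3. Since $\|\hat G-G^\circ\|_F^2=O(n)$ and $\mu=o(\sqrt D)$,

$$\langle A,G^\star\rangle\le\langle A,\hat G\rangle+o(n\sqrt D)=n\sqrt D\,\big(\mathbb E[\xi f(\xi)]+o(1)\big).$$

Choosing $f$ concentrated near $-2$ gives $\langle A,G^\star\rangle\le-(2-o(1))n\sqrt D$.

Now apply Lemma 4.3 with $\theta=(2-\eta)\sqrt D$ for small fixed $\eta$. On $\mathbf 1^\perp$ we have $A=\sqrt D\,W-\mu I$. Also, $\mathbb E(\xi+2-\eta)_-^2\le C\eta^{7/2}$. Thus $2+n\mathsf V_k\ge c\,\eta^{-3/2}$ w.h.p. Let $\eta\to0$. ∎

### A.6 Proofs for Section 5.3

*Proof of Theorem 5.3.* We construct an approximate solution of the optimality conditions and then use strong convexity.

**Step 1: Linearize the gradient.** For $i\ne j$, define

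$$\Gamma(G)_{ij}=\mu^{-1}\sum_{B\ni i,j}\partial_{ij}\ell(G_B),$$

and set $\Gamma(G)_{ii}=0$. Since $\mu\ge cn$, Chernoff's bound gives $\max_{i\ne j}|A_{ij}/\mu-1|=o(1)$. Thus $\mu^{-1}\sum_B\ell(G_B)$ is uniformly strongly convex on $\mathcal E$. Its minimizer is unique, and for every $\hat G\in\mathcal E$,

$$c\|\hat G-G^\star\|_F^2\le\langle\Gamma(\hat G),\hat G-G^\star\rangle.\tag{8}$$

At $G_B^\circ$, write $g=\partial_{12}\ell$, $h=\partial_{12}^2\ell$ and $h'=\partial_{12}\partial_{13}\ell$. Mixed derivatives for disjoint pairs vanish. Differentiation gives

$$g\to\frac{2p}{mt},\qquad h\to\frac{2p(1-p)}{mt^2}.$$

Hence $\tilde\sigma=g\sqrt D/(h\mu)$ satisfies $\tilde\sigma/\sigma_n\to1$. With $\Delta=\hat G-G^\circ$, we claim that

$$\Gamma(\hat G)=g(J-I)+h(\tilde\sigma W+\Delta)+E,\tag{9}$$

$$\|E\|_F\le o(1)\|\Delta\|_F+C\|\Delta\|+C\Big(\sum_{i,j}\Delta_{ij}^4\Big)^{1/2}.\tag{10}$$

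Taylor expansion produces three error terms.

- The first is $h(A_{ij}/\mu-1)\Delta_{ij}$, of Frobenius norm $o(1)\|\Delta\|_F$.
- The second is the remainder, bounded entrywise by $C\mu^{-1}\sum_{B\ni i,j}\|\Delta_B\|_F^2$. By Cauchy–Schwarz, its squared Frobenius norm is at most $C\sum\Delta_{ij}^4$.
- The third is $h'\mu^{-1}\sum_lT^{(i)}_{jl}\Delta_{il}$ plus its transpose. Here $T^{(i)}_{jl}$ counts the batches containing the three distinct instances $i,j,l$.

Each $T^{(i)}$ is a sum of $k$ independent matrices $Y_s$ with $\|Y_s\|\le m$ and $\|\mathbb EY_s^2\|\le C/n$. The matrix Bernstein inequality (Tropp, 2012) gives, simultaneously for all $i$,

$$\Big\|T^{(i)}-\mu\frac{m-2}{n-2}(J-I)\Big\|=O\big(\sqrt{\mu\log n}+\log n\big)=o(\mu).$$

The third term therefore has Frobenius norm at most $o(1)\|\Delta\|_F+Cn^{-1/2}\|\Delta\mathbf 1\|$. This proves (10).

By passing to subsequences, assume $\sigma_n\to\sigma\in[0,\infty)$.

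**Step 2: The case $\sigma>0$.** Apply Lemma A.3 to a bounded continuous $f\ge0$ that equals $(a-\sigma x)_+$ on $[-2,2]$. The resulting $\hat G$ is within $o(\sqrt n)$ of $(aI-\sigma W)_+$ in Frobenius norm, and (10) gives $\|E\|_F=o(\sqrt n)$.

By (9), up to a multiple of $I$ and a Frobenius error $o(\sqrt n)$, the gradient $\Gamma(\hat G)$ equals

$$Y=\Big(g+\frac h{n-1}\Big)J+h(aI-\sigma W)_-\succeq0.$$

Multiples of $I$ do not affect (8). We have $\langle Y,G^\star\rangle\ge0$. We also have $\langle Y,\hat G\rangle=o(n)$, because $\mathbf 1^\top\hat G\mathbf 1=o(n)$ and positive and negative parts are orthogonal. Hence (8) gives

$$\|G^\star-(aI-\sigma W)_+\|_F=o(\sqrt n).$$

The spectral assertion follows from the Hoffman–Wielandt inequality. The mean off-diagonal entry of $\hat G$ is $O(1/n)$, so $n\operatorname{Var}(\hat G)\to\Phi(\sigma)$. The same holds for $G^\star$, since

$$\big|\sqrt{\operatorname{Var}(G^\star)}-\sqrt{\operatorname{Var}(\hat G)}\big|\le\frac{\|G^\star-\hat G\|_F}{\sqrt{n(n-1)}}.\tag{11}$$

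**Step 3: The case $\sigma=0$.** For a unit vector $x$, the variables $x^\top X_sx$ are bounded. They have variance $O(1/n)$, by the covariance computed in Lemma A.3. Bernstein's inequality gives

$$\mathbb P(|x^\top Wx|>r)\le2\exp\big(-c\min(nr^2,r\sqrt k)\big).$$

Since $\sqrt k\ge n$ eventually, a union bound over a $\frac14$-net of size $9^n$ shows that $\|W\|\le C$ w.h.p.

Thus $\hat G=G^\circ-\tilde\sigma W$ lies in $\mathcal E$ and satisfies $\hat G\mathbf 1=0$. By (9) and (10), $\Gamma(\hat G)=g(J-I)+E$ with $\|E\|_F=o(\tilde\sigma\sqrt n)$. Since $\langle J,\hat G-G^\star\rangle\le0$, (8) gives $\|\hat G-G^\star\|_F=o(\tilde\sigma\sqrt n)$. Finally,

$$n\operatorname{Var}(\hat G)=\frac{\tilde\sigma^2\|W\|_F^2}{n-1}=(1+o(1))\sigma_n^2,$$

and (11) completes the proof. ∎

*Proof of the properties of $\Phi$.* The function $\mathbb E(a+\sigma\xi)_+$ is jointly continuous, and strictly increasing in $a$ where positive. So $a(\sigma)$ and $\Phi$ are well defined and continuous. For $\sigma\le\frac12$, we have $a=1$ and $\Phi(\sigma)=\sigma^2$.

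The function $(a+\sigma\xi)_+$ uniquely maximizes $\sigma\mathbb E[\xi f]-\frac12\mathbb Ef^2$ subject to $f\ge0$ and $\mathbb Ef=1$. Adding the optimality inequalities for two values of $\sigma$ shows that $\mathbb E[\xi f]$ strictly increases with $\sigma$. The inequality for the smaller value then shows the same for $\mathbb Ef^2$.

As $\sigma\to\infty$, write $a=\sigma(\delta-2)$, so that $\delta\to0$. At distance $y$ from the edge, the semicircle density is $(1+o(1))\sqrt y/\pi$. Therefore

$$1\sim\frac4{15\pi}\sigma\delta^{5/2},\qquad \Phi(\sigma)+1\sim\frac{16}{105\pi}\sigma^2\delta^{7/2},$$

which gives (1). ∎

*Proof of Corollary 5.4.* We have $n\mathsf V_1\to1/(m-1)\le\frac14$. By (1), $\Phi(\sigma)$ equals this value exactly when $\sigma^2=1/(m-1)$, which corresponds to $k/n^2=c_*$. Apply Theorems 5.1–5.3 along subsequences, using the monotonicity of $\Phi$. ∎

*Proof of Proposition 5.5.* The penalty is a convex quadratic whose gradient vanishes at $G_B^\circ$. It leaves $g$ and $h'$ unchanged and adds $4\lambda/(m(m-1))$ to $h$. The proof of Theorem 5.3 and the growing-$k$ part of Section A.5 apply with this value of $h$. ∎
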